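# Matrix Completion with Adversarial Users: How Many Items Can Be Sabotaged?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $m\times n$, $\mu$-incoherent matrix of rank $r$ from entries sampled at rate $p$. An adversary inspects the sample and then rewrites $b$ columns, choosing both the positions and the values of their entries. Full recovery is known to be impossible once $b$ is of order $pn/(\mu r)$, which is a vanishing fraction of the columns when the sample is sparse. We determine what can be recovered beyond this threshold. For $b\le cn/(\mu r)$, and at a near-optimal sampling rate, we give an efficient estimator that recovers the matrix to any precision outside $2b$ columns and $O(\tau_* b\mu r/(pn))$ rows. The factor $\tau_*$ is at most $1+\log(\mu r)$, and it is bounded when $b\le n(\mu r)^{-1-a}$ for a fixed $a>0$. We also show that every estimator must lose $\Omega(b\mu r/(pn))$ rows. The sampling rate depends on neither the condition number nor the target precision.

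## 1 Introduction

A low-rank matrix with incoherent singular vectors can be reconstructed from a small random sample of its entries [1, 2, 3, 4]. In the standard application the rows are items, the columns are users and the entries are ratings. Some users in such systems are fake accounts, which choose both what to rate and how to rate it [17].

Chen, Xu, Caramanis and Sanghavi [5] formalized this as matrix completion with manipulated columns. For sampling rate $p$ and $b$ manipulated columns, they proved that

$$
\text{recovery is possible if }\ \frac bn\lesssim\frac{p}{(\mu r)^{3/2}\log^3(m+n)},\qquad\text{and impossible if }\ \frac bn\gtrsim\frac{p}{\mu r}.
$$

The impossibility result is severe. For a square matrix in which each user rates polylogarithmically many items, polylogarithmically many fake accounts already prevent full recovery. However, it only says that the attacker can cause *some* error. It leaves open whether a constant fraction of fake accounts ruins a few items or the whole matrix.

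In this paper we answer that question. For $b$ up to a constant multiple of $n/(\mu r)$, the number of items that $b$ accounts can sabotage is of order

$$
\frac{b\,\mu r}{pn},
$$

up to a factor that is at most logarithmic in $\mu r$. In the hardest instances an item is determined by about $pn/(\mu r)$ honest ratings. So a fake account is worth about as much as one well-placed rating, however many ratings it submits. Our contributions are as follows.

1. **Estimator.** We give an iterative method that alternates robust regressions for the rows and columns with a nuclear-norm step driven by a clipped and trimmed residual. The effect of the outliers on a step is proportional to the current error. The method therefore converges linearly, and it reuses one sample throughout.

2. **Recovery guarantee.** We bound the number of lost rows and columns at the sampling rate $p\gtrsim\mu r\log(2r)\log(m+n)/\min(m,n)$ (Theorem 3). The adversary may see the entire sample and choose which users to replace. For bounded $\mu r$, a constant fraction of adversarial users costs only $O(1/p)$ items.

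3. **Lower bound.** We show that $\Omega(b\mu r/(pn))$ rows must be lost, even with unlimited computation and against an adversary that does not see the sample (Theorem 4).

### 1.1 Related Work

The closest work is [5]. Its algorithm trims over-sampled columns and solves a convex program that extends Outlier Pursuit [6]. Its analysis assumes that the manipulated columns are independent of the honest sample, and the authors conjecture that this assumption is an artifact. When $b\lesssim pn/(\mu r)$ our estimator loses no rows. As a special case, it therefore reaches their impossibility threshold up to a constant without the independence assumption. Our main subject is the range above that threshold, which is wider by a factor $1/p$.

Klopp, Lounici and Tsybakov [7] study noisy completion with corrupted columns. Their Frobenius-norm bounds contain terms proportional to the amount of corruption, so they do not give exact recovery of most rows. Cherapanamjeri, Gupta and Jain [8] treat corruptions that are sparse in every row and column, which excludes fake users. For sampling rates without corruption, see [2, 4, 18].

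Our proofs use several known techniques.

- Alternating an error-reducing step with regressions that repair a few rows and columns is due to Kelner, Li, Liu, Sidford and Tian [9]. They treat completion without adversarial columns, using fresh samples in each round.
- Linear convergence from a robust gradient whose bias is proportional to the current error is the argument of Prasad, Suggala, Balakrishnan and Ravikumar [10].
- Our removal of suspicious columns is a filter in the sense of [11]. The regression program is that of Candès and Randall [12], and the final clean-up resembles expander decoding [15].
- The dual certificate is built by golfing [3], with the row and column norms of [4].
- We also use the light/heavy decomposition of [13] and a multiplicative perturbation bound of the type in [14].

We prove the versions we need. The only result quoted without proof, apart from textbook facts, is the matrix Bernstein inequality [16].

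### 1.2 Outline

Section 2 describes the model and Section 3 the estimator. Section 4 analyzes its components. Section 5 gives the recovery guarantee and the lower bound, and Section 6 lists open problems. All proofs are in the Appendix.

## 2 Background and Problem Setup

### 2.1 The Contamination Model

Let $M=U\Sigma V^\top\in\mathbb R^{m\times n}$ be the compact singular value decomposition of a matrix of rank $r\ge1$. Write $u_i$ and $v_j$ for the rows of $U$ and $V$. With $h=\mu r$, we assume

$$
\|u_i\|\le\alpha:=\sqrt{h/m},\qquad \|v_j\|\le\beta:=\sqrt{h/n}\qquad\text{for all }i,j. \tag{1}
$$

The clean sample $\Omega^\circ$ contains each position independently with probability $p$. The adversary sees $M$ and $\Omega^\circ$ and chooses a set $B$ of at most $b$ columns. In those columns it replaces the observed positions and values arbitrarily.

The estimator receives the resulting positions $\Omega$ and values $Y$, where $Y$ is zero outside $\Omega$. It knows $p$, $h$ and $b$. Adding $b\le n$ fake columns is a special case: pad $M$ with zero columns, which at most doubles $h$.

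### 2.2 Notation and Constants

Let $N=m+n$, $\ell=\log N$, $d_1=p/\beta^2=pn/h$ and $d_2=p/\alpha^2=pm/h$. The *weight* of a row set $I$ is $\alpha^2|I|$, and the weight of a column set $J$ is $\beta^2|J|$. The positions in row $i$ are denoted $\Omega_i$ and $\Omega_i^\circ$. We put $\#(I,J)=|\Omega^\circ\cap(I\times J)|$.

The map $\mathcal P_\Gamma$ sets the entries outside $\Gamma$ to zero. The map $\Pi$ is the orthogonal projection onto the tangent space at $M$, so that

$$\Pi^\perp Z=Z-\Pi Z=(I-UU^\top)Z(I-VV^\top).$$

Besides the operator, Frobenius and nuclear norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, we use

$$
\|Z\|_\flat=\max\Big\{\max_i\frac{\|Z_{i\cdot}\|}{\alpha},\ \max_j\frac{\|Z_{\cdot j}\|}{\beta}\Big\},\qquad
\|Z\|_\sharp=\min_{Z=Z'+Z''}\Big\{\alpha\sum_i\|Z'_{i\cdot}\|+\beta\sum_j\|Z''_{\cdot j}\|\Big\}.
$$

They satisfy $|\langle Z_1,Z_2\rangle|\le\|Z_1\|_\flat\|Z_2\|_\sharp$, and neither increases under $\mathcal P_\Gamma$.

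We fix a sufficiently small absolute constant $w>0$. From now on, $\lesssim$ hides absolute constants that **do not depend on $w$**. We set $c=w^2$, take $C$ sufficiently large in terms of $w$, and assume in all upper bounds that

$$
p\ge C\,\frac{h\log(2r)\log N}{\min(m,n)},\qquad 1\le b\le \frac{cn}{h}. \tag{2}
$$

In particular,

$$
w\min(d_1,d_2)\ge120\,\ell,\qquad \max(\alpha^2,\beta^2)\le w,\qquad \beta^2b\le w^2. \tag{3}
$$

### 2.3 Surrogates

Since some rows cannot be recovered, we compare the iterates with a low-rank matrix that may differ from $M$ in a few rows and columns.

**Definition 1.** Let $S\subseteq[m]$ and $B\subseteq T\subseteq[n]$ each have weight at most $w$. An *$(S,T)$-surrogate* is a matrix $\widetilde M=\widetilde U\Sigma\widetilde V^\top$ such that

- $\tilde u_i=u_i$ for $i\notin S$ and $\tilde v_j=v_j$ for $j\notin T$;
- $\|\tilde u_i\|\le3\alpha$ and $\|\tilde v_j\|\le3\beta$ for all $i,j$.

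A matrix $X$ is *$\Delta$-accurate* if some surrogate satisfies $\|X-\widetilde M\|_\flat\le\Delta$ and $\|X-\widetilde M\|_F\le\sqrt w\,\Delta$.

A surrogate equals $M$ on $S^c\times T^c$. It also satisfies $\|\widetilde U-U\|_F,\|\widetilde V-V\|_F\le4\sqrt w$, so the singular values of $\widetilde U$ and $\widetilde V$ lie in $[1/2,3/2]$. Surrogates appear only in the analysis, and they change from step to step.

## 3 Robust Completion via Robust Residuals

### 3.1 Fitting Rows and Columns

Each row of an incoherent matrix is a combination of the rows with a short coefficient vector. Algorithm 1 estimates these coefficients by robust regression.

The adversary can flood a row with ratings and make its regression fail. If many regressions fail, however, the columns responsible must meet unusually many of the failed rows, and we can remove them. For an integer $1\le t\le3w/\beta^2$, define

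$$
\tau(t)=\frac{\log(en/t)}{\log\big(3ew/(\beta^2t)\big)}\in[1,2\ell].
$$

> **Algorithm 1: RowFit$(X,\Delta,t)$**
>
> Set $s=60wd_1$, $\kappa=\alpha\beta\Delta$, $L=\lceil t\tau(t)/(wd_1)\rceil$ and $W=[n]$. Give every column charge $0$.
>
> 1. For each row $i$, put $J_i=\Omega_i\cap W$ and let $(a_i,\xi_i)$ solve
> $$\min_{a\in\mathbb R^m,\ \xi\in\mathbb R^{J_i}}\|\xi\|_1\quad\text{s.t.}\quad\|a\|\le2\alpha,\quad\|(Y_{i\cdot}-a^\top X)_{J_i}-\xi\|\le2\kappa\sqrt s .$$
> *Accept* the row if $(Y_{i\cdot}-a_i^\top X)_{J_i}$ has norm at most $40\kappa\sqrt s$ after its $\lfloor s\rfloor$ entries of largest magnitude are deleted. Otherwise *reject* it.
> 2. If fewer than $3L$ rows are rejected, return the matrix $A$ with rows $a_i^\top$.
> 3. Take a set $I$ of $3L$ rejected rows, and let $\deg(j)=|\{i\in I:(i,j)\in\Omega\}|$. Let $J$ be the $t$ columns of $W$ with the largest degree. Raise the charge of each $j\in J$ at rate $\deg(j)$ until one of these charges reaches $1$. Remove the columns of charge $1$ from $W$, and go to step 1.

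The procedure **ColFit$(X,\Delta)$** runs step 1 once on the transposed problem, with $W=[m]$, $s=60wd_2$, and $\alpha,\beta$ exchanged. It returns an $n\times n$ matrix $A'$ with rows $a_j'^{\top}$.

The next procedure adjusts the coefficients jointly, so that the errors of the separate regressions do not accumulate in Frobenius norm.

> **Algorithm 2: Smooth$(X,A,\delta)$**
>
> 1. Let $\bar X_{i\cdot}$ be the projection of $X_{i\cdot}$ onto the ball of radius $6\alpha\delta$ around $a_i^\top X$.
> 2. Return any $P\in\mathbb R^{m\times m}$ with $\|P\|\le3$ and $\|PX-\bar X\|_F\le5\delta$ such that, for all $i$,
> $$\|P_{i\cdot}\|\le2\alpha,\qquad\|P_{i\cdot}X-a_i^\top X\|\le6\alpha\delta .$$

### 3.2 The Update

The residual on the observed entries is the negative gradient of the squared loss. Algorithm 3 clips and trims it at the scale of the current error. It then moves to the nearby matrix of smallest nuclear norm that approximately follows this residual. The constants $C_1,C_2$ are fixed in Appendix D and do not depend on $w$.

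> **Algorithm 3: Step$(X,\Delta)$**
>
> 1. Put $\delta=700\sqrt w\,\Delta$. Compute $A=\mathrm{RowFit}(X,\Delta,\lfloor3w/\beta^2\rfloor)$ and $A'=\mathrm{ColFit}(X,\Delta)$.
> 2. Compute $P=\mathrm{Smooth}(X,A,\delta)$. Compute $Q=\mathrm{Smooth}(X^\top,A',\delta)$ with $\beta$ in place of $\alpha$. Put $Z=PXQ^\top$.
> 3. Let $R$ be $\mathcal P_\Omega(Y-Z)$ with its entries clipped to $[-C_1\alpha\beta\delta,\,C_1\alpha\beta\delta]$.
> 4. Drop the columns of $R$ whose norm exceeds $C_2\sqrt p\,\beta\delta$. Then drop the rows whose remaining part has norm above $2C_2\sqrt p\,\alpha\delta$. Let $\Omega'\subseteq\Omega$ be the positions that remain.
> 5. Return a minimizer $X'$ of $\|X'\|_*$ subject to
> $$\max\{\|X'-Z\|_F,\|X'-Z\|_\flat\}\le C_1\delta,\qquad\|\mathcal P_{\Omega'}(X'-Z-R)\|_\sharp\le3C_2w\sqrt p\,\delta .$$

### 3.3 The Estimator

The estimator first drives the error far below the target $\zeta$. It then gives up some of this precision in order to shrink the exceptional sets.

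> **Algorithm 4: Robust Completion**
>
> 1. Set $X=0$, $\Delta=2\|Y\|_F/\sqrt{wp}$, $\nu=\lceil\log_2n\rceil+1$, $\rho=\zeta N^{-2\nu}$ and $g=\lfloor w/\beta^2\rfloor$.
> 2. While $\Delta>\rho$, set $X\leftarrow\mathrm{Step}(X,\Delta)$ and $\Delta\leftarrow\Delta/2$.
> 3. Repeat $\nu$ times:
>    - $A\leftarrow\mathrm{RowFit}(X,\rho/\min(\alpha,\beta),2b+2g)$, then $X\leftarrow AX$ and $\rho\leftarrow N\rho$;
>    - $A'\leftarrow\mathrm{ColFit}(X,\rho/\min(\alpha,\beta))$, then $X\leftarrow XA'^\top$ and $\rho\leftarrow N\rho$;
>    - $g\leftarrow\max(b,\lfloor g/2\rfloor)$.
> 4. Return $X$.

Every optimization problem above is a semidefinite program of size polynomial in $N$. As is usual for convex estimators, we treat these programs as solved exactly.

## 4 Theoretical Preliminaries

Randomness enters the analysis only through the following lemma. Everything after it is deterministic, which is why the adversary may depend on the sample.

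**Lemma 1.** *Under (1) and (2), the following hold with probability at least $1-N^{-5}$.*

- **(R1)** *If $Z=\Pi Z$, then $\frac12\|Z\|_F^2\le p^{-1}\|\mathcal P_{\Omega^\circ}Z\|_F^2\le\frac32\|Z\|_F^2$.*
- **(R2)** *For all nonempty $I,J$ and all $\lambda\ge1$,*
$$\#(I,J)\le e^\lambda p|I||J|+\lambda^{-1}\Big(|I|\log\frac{em}{|I|}+|J|\log\frac{en}{|J|}+10\ell\Big).$$
- **(R3)** *Some $\Lambda$ supported on $\Omega^\circ$ satisfies $\|\Pi\Lambda-UV^\top\|_F\le w$, $\|\Pi^\perp\Lambda\|\le1/4$ and $\|\Lambda\|_\flat\le10/\sqrt p$.*

We call $\Omega^\circ$ *regular* when these properties hold, and we assume regularity in the rest of this section.

### 4.1 Stability of Nuclear-Norm Minimization

The usual conversion of a dual certificate into a Frobenius-norm bound loses a factor $p^{-1/2}$, which would prevent contraction. The next result avoids this loss when the perturbation is spread over rows and columns. It holds simultaneously for all surrogates and all small deletions.

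**Theorem 1.** *Let $\widetilde M$ be a surrogate. Obtain $\Gamma$ from $\Omega^\circ$ by deleting a set of rows and a set of columns, each of weight at most $3w$. Suppose that*

$$
\max\{\|H\|_F,\|H\|_\flat\}\le\delta,\qquad\|\widetilde M+H\|_*\le\|\widetilde M\|_*+\sqrt w\,\delta,\qquad\|\mathcal P_\Gamma H\|_\sharp\le\sqrt{wp}\,\delta .
$$

*Then $\|H\|_F^2\lesssim\sqrt w\,\delta^2$.*

### 4.2 Analysis of the Row and Column Fits

Define $f(t)=0$ if $t\le60wd_1$, and $f(t)=\lfloor6t\tau(t)/(wd_1)\rfloor$ otherwise.

**Lemma 2.** *Let $\widetilde M$ be an $(S,T)$-surrogate, let $E=X-\widetilde M$ satisfy $\|E\|_\flat\le\Delta$, and put $\delta=700\sqrt w\,\Delta$.*

*(a) Let $t$ be an integer with $\max\{2b,\ |T|+\|E\|_F^2/(\beta\Delta)^2\}\le t\le3w/\beta^2$. Then RowFit$(X,\Delta,t)$ executes step 3 at most $2b$ times, and*

$$\|\Sigma(\widetilde U^\top a_i-u_i)\|\le\alpha\delta \tag{4}$$

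*for all but at most $f(t)$ rows $i$.*

*(b) Let $t'\ge1$ be an integer with $|S|+\|E\|_F^2/(\alpha\Delta)^2\le t'\le3w/\alpha^2$. Then ColFit$(X,\Delta)$ satisfies $\|\Sigma(\widetilde V^\top a'_j-v_j)\|\le\beta\delta$ for all but at most $12\ell t'/(wd_2)$ columns $j\notin B$.*

By (3), the two exceptional sets have at most $t/10$ and $t'/10$ elements respectively. Each also has at most $36\ell/p$ elements, and hence weight at most $w/2$.

The target in (4) is the true vector $u_i$, even when $i\in S$. A row lost in one step can therefore be regained in the next, and the losses do not accumulate.

### 4.3 Linear Convergence

**Theorem 2.** *If $X$ is $\Delta$-accurate, then all programs in Step$(X,\Delta)$ are feasible, and its output is $(\Delta/2)$-accurate.*

## 5 Consequences for Completion with Adversarial Users

### 5.1 Recovery Guarantee

Define

$$
\tau_*=\frac{\log(n/b)}{\log\big(n/(bh)\big)}=1+\frac{\log h}{\log\big(n/(bh)\big)} .
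$$

Under (2) we have $\tau_*\le1+\log h$. If $b\le nh^{-1-a}$, then $\tau_*\le1+1/a$.

**Theorem 3.** *There are absolute constants $c,C,C'>0$ such that, under (1) and (2), the following holds with probability at least $1-N^{-5}$, simultaneously for all adversaries and all $\zeta>0$.*

*The output $X$ of Algorithm 4 satisfies $\|X-\widetilde M\|_F\le\zeta$ for a rank-$r$ matrix $\widetilde M$ that equals $M$ outside a row set $S$ and a column set $T\supseteq B$. These sets satisfy*

$$
|S|\le k:=C'\tau_*\frac{b\,\mu r}{pn},\qquad |T\setminus B|\le\min\Big\{b,\ C'\,\frac{\mu r\log N}{pm}\,k\Big\}.
$$

*If moreover $b\le cpn/(\mu r)$, then $S=\emptyset$ and $T=B$. The algorithm solves at most $\mathrm{poly}(N)\log(2+\|Y\|_F/\zeta)$ semidefinite programs.*

For example, take $m=n$, bounded $\mu r$, and $d\gtrsim\log n$ ratings per honest user. If a small constant fraction of the users is adversarial, all but an $O(1/d)$ fraction of the items are still recovered to any precision. The guarantee of [5] allows only $O(d/\log^3n)$ adversarial users in this setting.

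### 5.2 Lower Bound

The next theorem extends the impossibility result of [5] from the existence of an error to a count of lost rows.

**Theorem 4.** *Let $h\ge r$ be an integer dividing $m$ and $n$. Suppose that $p\ge h/m$ and $8pn/h\le b\le n/h$, and put $k_0=\lfloor bh/(8pn)\rfloor$.*

*For every estimator there are a rank-$r$ matrix $M\in\{0,\pm1\}^{m\times n}$ satisfying (1), and an adversary independent of $\Omega^\circ$, such that the following holds with probability at least $3/8$. For all $S,T$ with $|S|<k_0/2$ and $|T|<n/(2h)$, the output differs from $M$ by at least $1$ in some entry of $S^c\times T^c$.*

Where both theorems apply, the worst-case number of lost rows therefore lies between

$$
\frac1{32}\cdot\frac{b\,\mu r}{pn}\qquad\text{and}\qquad C'\tau_*\cdot\frac{b\,\mu r}{pn}.
$$

### 5.3 Discussion and Limitations

The two bounds agree up to a constant if $\mu r$ is bounded, or if $b\le n(\mu r)^{-1-a}$ for a fixed $a>0$. In the remaining range they differ by at most $O(\log(2\mu r))$. For square matrices, the sampling rate in (2) is within $O(\log 2r)$ of the rate that is necessary for completion without corruption [2].

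The estimator does not identify $S$ and $T$, and these sets may depend on $\zeta$. We assume noiseless honest ratings and a common sampling rate, whereas [5] permits honest columns to be sampled at different rates.

## 6 Discussion

Past the threshold for full recovery, the damage that adversarial users can cause grows essentially linearly in their number. An efficient estimator confines it to nearly the smallest possible number of items.

Three questions remain. The first is whether the factor $\tau_*$ can be removed. It arises because Algorithm 1 separates fake from honest columns using only their degrees into the rejected rows. The second is whether the bound on lost honest users in Theorem 3 is sharp. The third is to obtain the same count of lost rows together with optimal error under noise. The last phase of Algorithm 4 amplifies errors too much for that purpose.

# Appendix

## A Proof of Lemma 1

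**Property (R2).** For fixed $I,J$, $\lambda\ge1$ and $x>0$, the Chernoff bound gives

$$\Pr\big[\#(I,J)>e^\lambda p|I||J|+x/\lambda\big]\le e^{-x}.$$

For each pair of sizes, let $x$ be the expression in parentheses in (R2), and let $\lambda\ge1$ minimize the resulting bound. There are at most $(em/|I|)^{|I|}(en/|J|)^{|J|}$ pairs of sets with these sizes, and at most $N^2$ pairs of sizes. So (R2) fails with probability at most $N^{-8}$.

**One batch.** We use the matrix Bernstein inequality [16] in the following form. Let $G_k$ be independent centered matrices with dimensions at most $N^2$. Suppose that $\|G_k\|\le R_0$ and

$$\max\Big\{\Big\|\sum_k\mathbb EG_kG_k^\top\Big\|,\Big\|\sum_k\mathbb EG_k^\top G_k\Big\|\Big\}\le\sigma^2.$$

Then $\|\sum_kG_k\|\lesssim\sigma\sqrt\ell+R_0\ell$ with probability at least $1-N^{-12}$.

Let $\Theta$ be a Bernoulli sample of rate $q\ge C_0\ell\max(\alpha^2,\beta^2)$, where $C_0$ is a large absolute constant, and put $\mathcal R=q^{-1}\mathcal P_\Theta$. Define

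$$\|Z\|_\diamond=\max\Big\{\|Z\|_\flat,\ \max_{i,j}|Z_{ij}|/(\alpha\beta)\Big\}.$$

Fix $Z$ with $\|Z\|_\diamond\le1$ and put $\Xi=Z-\mathcal RZ$. Each quantity below is a sum of independent centered terms, one for each position. The first line uses $\|\Pi(e_ie_j^\top)\|_F^2\le\alpha^2+\beta^2$.

| Quantity | $R_0$ | $\sigma^2$ | Resulting norm bound |
|---|---|---|---|
| $\Pi-\Pi\mathcal R\Pi$ | $(\alpha^2+\beta^2)/q$ | $(\alpha^2+\beta^2)/q$ | $1/2$ |
| $\Xi$ | $\alpha\beta/q$ | $\max(\alpha^2,\beta^2)/q$ | $1/8$ |
| $\Xi_{i\cdot}V$ | $\alpha\beta^2/q$ | $\alpha^2\beta^2/q$ | $\alpha/8$ |
| $q\lVert(\mathcal RZ)_{i\cdot}\rVert^2-\lVert Z_{i\cdot}\rVert^2$ | $\alpha^2\beta^2/q$ | $\alpha^4\beta^2/q$ | $\alpha^2$ |

The last two lines also hold for columns, with $\alpha$ and $\beta$ exchanged. The first line with $q=p$ is (R1). Since $\Pi\Xi=UU^\top\Xi+\Xi VV^\top-UU^\top\Xi VV^\top$, the other lines give

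$$\|\Pi\Xi\|_\diamond\le3/8,\qquad\|\mathcal RZ\|_\flat\le\sqrt{2/q}.$$

**Property (R3).** Put $k_1=\lceil\log_2(\sqrt r/w)\rceil$. Take independent samples $\Theta_1,\dots,\Theta_{k_1}$ with rates $q_k=\frac p2(2^{-k}+1/k_1)$. The rates sum to at most $p$, so these samples can be coupled to lie inside $\Omega^\circ$. By (2), each rate is large enough for the bounds above. Define

$$Z_0=UV^\top,\qquad\Xi_k=Z_{k-1}-\mathcal R_kZ_{k-1},\qquad Z_k=\Pi\Xi_k,\qquad\Lambda=\sum_{k=1}^{k_1}\mathcal R_kZ_{k-1}.$$

We have $\|Z_0\|_\diamond\le1$, and $Z_{k-1}$ is independent of $\Theta_k$. By induction, $\|Z_k\|_\diamond\le2^{-k}$ and $\|Z_k\|_F\le2^{-k}\sqrt r$. Therefore

$$
\begin{aligned}
\|\Pi\Lambda-UV^\top\|_F&=\|Z_{k_1}\|_F\le w,\\
\|\Pi^\perp\Lambda\|&\le\sum_k\|\Xi_k\|\le\frac14,\\
\|\Lambda\|_\flat&\le\sum_k2^{1-k}\sqrt{2/q_k}\le\frac{10}{\sqrt p}.
\end{aligned}
$$

A union bound over (R2) and the $O(Nk_1)$ applications of Bernstein's inequality completes the proof. ∎

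## B Proof of Theorem 1

We first record three facts that are used repeatedly. Taking $\lambda=1$ in (R2) gives

$$\#(I,J)\le3p|I||J|+7\ell(|I|+|J|). \tag{5}$$

Applying (R1) to $e_iz^\top V^\top$ gives, for every row $i$ and every $z\in\mathbb R^r$,

$$\tfrac p2\|z\|^2\le\sum_{j\in\Omega_i^\circ}\langle z,v_j\rangle^2\le\tfrac{3p}2\|z\|^2, \tag{6}$$

and the same holds for columns. Finally, let $t_1,t_2$ be integers, and let $y\in[0,1]^m$ and $x\in[0,1]^n$ have sums at most $t_1$ and $t_2$. Then

$$\sum_{(i,j)\in\Omega^\circ}y_ix_j\le\max_{|I|\le t_1,\ |J|\le t_2}\#(I,J), \tag{7}$$

because the left side is bilinear and both polytopes have $0/1$ vertices.

### B.1 Three Lemmas

**Lemma 3.** *Let $\gamma\ge\sqrt w$. If $\Psi$ is supported on $\Omega^\circ$, with $\|\Psi\|_\flat\le1/\sqrt p$ and $\|\Psi\|_F\le\gamma/\sqrt p$, then $\|\Psi\|\le12\gamma$.*

*Proof.* Put $t_1=\lceil\gamma^2/\alpha^2\rceil$ and $t_2=\lceil\gamma^2/\beta^2\rceil$. By (3), $\alpha^2t_1$ and $\beta^2t_2$ are at most $2\gamma^2$, and $pt_1$ and $pt_2$ are at least $120\ell$. So (5) gives

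$$\#(I,J)\le2pt_2|I|+2pt_1|J|\qquad\text{whenever }|I|\le t_1,\ |J|\le t_2. \tag{8}$$

Let $y\in\mathbb R^m$ and $x\in\mathbb R^n$ be unit vectors. Let $y'$ and $x'$ keep their $t_1$ and $t_2$ coordinates of largest magnitude, and put $y''=y-y'$ and $x''=x-x'$.

The numbers $t_2(x''_j)^2$ lie in $[0,1]$ and sum to at most $t_2$. The numbers $p\|\Psi_{i\cdot}\|^2/\alpha^2$ lie in $[0,1]$ and sum to at most $t_1$. By Cauchy–Schwarz, (7) and (8),

$$\|\Psi x''\|^2\le\sum_{(i,j)\in\Omega^\circ}\|\Psi_{i\cdot}\|^2(x''_j)^2\le\frac{\alpha^2}{pt_2}\cdot4pt_1t_2\le8\gamma^2 .$$

In the same way, $\|\Psi^\top y''\|^2\le8\gamma^2$.

Now consider the block indexed by the supports of $y'$ and $x'$. By (8), every nonempty sub-block has a row with at most $4pt_2$ sampled positions or a column with at most $4pt_1$. Removing such rows and columns one at a time splits this block of $\Psi$ as $\Psi_1+\Psi_2$. Here $\Psi_1$ has at most $4pt_2$ nonzero entries in each row, and $\Psi_2$ has at most $4pt_1$ in each column. Hence

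$$\|\Psi_1x'\|^2\le4pt_2\sum_j(x'_j)^2\|\Psi_{\cdot j}\|^2\le8\gamma^2,$$

and likewise $\|\Psi_2^\top y'\|^2\le8\gamma^2$. Adding the four terms gives $y^\top\Psi x\le4\sqrt8\,\gamma\le12\gamma$. ∎

**Lemma 4.** *Let $\|z_i\|\le\alpha$ for all $i$, and let $x\in[0,1]^n$ satisfy $\beta^2\sum_jx_j\le2$. Suppose that*

$$Z_{ij}^2\le\langle z_i,v_j\rangle^2+\alpha^2\beta^2x_j\qquad\text{for all }(i,j)\in\Omega^\circ.$$

*Then every row set $I$ satisfies*

$$\sum_{i\in I}\sum_{j\in\Omega_i^\circ}Z_{ij}^2\le p\,(11\alpha^2|I|+w).$$

*In particular, the rows with $\sum_{j\in\Omega^\circ_i}Z_{ij}^2>12p\alpha^2$ have weight less than $w$. The transposed statement also holds.*

*Proof.* Apply (6) to the first term. Apply (7) and (5) to the second, with $t_2=\lceil2/\beta^2\rceil\le3/\beta^2$. The sum is then at most

$$\tfrac32p\alpha^2|I|+9p\alpha^2|I|+7\ell\alpha^2\beta^2|I|+21\ell\alpha^2.$$

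By (3), $\ell\alpha^2$ and $\ell\beta^2$ are at most $wp/120$, which gives the bound. For the second claim, take $I$ to be the set of rows in question. ∎

**Lemma 5.** *Let $\widetilde M$ be a surrogate. Let $\widetilde O$ be obtained from $\widetilde M$ by setting its nonzero singular values to $1$, and let $\widetilde\Pi$ be the projection onto its tangent space. Then $\|\widetilde O-UV^\top\|_F\lesssim\sqrt w$. Moreover, $\|(\widetilde\Pi-\Pi)Z\|_F\lesssim\sqrt w\,\|Z\|$ for every $Z$.*

*Proof.* Let $\mathbf M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, and define $\widetilde{\mathbf M}$ in the same way. Then $\widetilde{\mathbf M}=D\mathbf MD^\top$, where

$$D=\mathrm{diag}\big(I+(\widetilde U-U)U^\top,\ I+(\widetilde V-V)V^\top\big).$$

Both $\|D-I\|_F$ and $\|D^{-\top}-I\|_F$ are $\lesssim\sqrt w$.

Let $(\lambda,x)$ and $(\tilde\lambda,y)$ be eigenpairs of $\mathbf M$ and $\widetilde{\mathbf M}$. From $\widetilde{\mathbf M}D^{-\top}=D\mathbf M$ we obtain

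$$(\tilde\lambda-\lambda)\,y^\top x=\lambda\,y^\top(D-I)x-\tilde\lambda\,y^\top(D^{-\top}-I)x.$$

Use the convention $\operatorname{sign}0=0$. If $\operatorname{sign}\lambda\ne\operatorname{sign}\tilde\lambda$, then $|\tilde\lambda-\lambda|=|\lambda|+|\tilde\lambda|>0$, and so

$$|y^\top x|\le|y^\top(D-I)x|+|y^\top(D^{-\top}-I)x|.$$

Let $\phi$ be $\operatorname{sign}$ or $\operatorname{sign}^2$. Summing over orthonormal eigenbases gives

$$\|\phi(\widetilde{\mathbf M})-\phi(\mathbf M)\|_F^2=\sum\big(\phi(\tilde\lambda)-\phi(\lambda)\big)^2(y^\top x)^2\lesssim w.$$

The choice $\phi=\operatorname{sign}$ proves the first claim. The choice $\phi=\operatorname{sign}^2$ shows that the projections onto the column and row spaces change by $\lesssim\sqrt w$ in Frobenius norm. The second claim then follows from the formula for $\Pi^\perp$. ∎

### B.2 Proof of the Theorem

**The normal component.** Let $\Lambda$ be as in (R3), and put $\Lambda_0=\Lambda-\mathcal P_\Gamma\Lambda$. This matrix is supported on the deleted rows and columns, so $\|\Lambda_0\|_F\le10\sqrt{6w/p}$. Lemma 3 gives $\|\Lambda_0\|\lesssim\sqrt w$. By (R1) and duality,

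$$\|\Pi\Lambda_0\|_F\le\sqrt{3p/2}\,\|\Lambda_0\|_F\lesssim\sqrt w.$$

Thus $\Phi=\Pi^\perp\mathcal P_\Gamma\Lambda$ satisfies $\|\Phi\|\le1/2$, and $\|\mathcal P_\Gamma\Lambda-UV^\top-\Phi\|_F\lesssim\sqrt w$. By Lemma 5,

$$\|\mathcal P_\Gamma\Lambda-\widetilde O-\widetilde\Pi^\perp\Phi\|_F\lesssim\sqrt w .$$

We also have $|\langle\mathcal P_\Gamma\Lambda,H\rangle|\le\|\Lambda\|_\flat\|\mathcal P_\Gamma H\|_\sharp\le10\sqrt w\,\delta$. The subgradient inequality for the nuclear norm now yields

$$
\sqrt w\,\delta\ \ge\ \|\widetilde M+H\|_*-\|\widetilde M\|_*\ \ge\ \langle\widetilde O,H\rangle+\|\widetilde\Pi^\perp H\|_*\ \ge\ \tfrac12\|\widetilde\Pi^\perp H\|_*-O(\sqrt w\,\delta).
$$

Using Lemma 5 once more, we conclude that

$$\|\widetilde\Pi^\perp H\|_*\lesssim\sqrt w\,\delta,\qquad\|\Pi^\perp H\|_F\lesssim\sqrt w\,\delta. \tag{9}$$

**The tangent component.** Write $(\Pi H)_{ij}=\langle z_i,v_j\rangle+\langle u_i,k_j\rangle$, where

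$$z_i=V^\top H^\top e_i,\qquad k_j=U^\top H(I-VV^\top)e_j.$$

Then $\|z_i\|\le\alpha\delta$, $\|k_j\|\le2\beta\delta$ and $\sum_j\|k_j\|^2\le\delta^2$. So Lemma 4 applies to $\Pi H/(3\delta)$, with $x_j=\|k_j\|^2/(2\beta\delta)^2$. By symmetry, its transposed version applies as well.

Delete from $\Gamma$ the exceptional rows and columns given by Lemma 4, and call the result $\Gamma'$. Put $\Psi=p^{-1}\mathcal P_{\Gamma'}\Pi H$. Then $\|\Psi\|_\flat\lesssim\delta/\sqrt p$ by construction, and $\|\Psi\|_F\lesssim\delta/\sqrt p$ by (R1). Lemma 3 gives $\|\Psi\|\lesssim\delta$.

The rows and the columns deleted in forming $\Gamma'$ from $\Omega^\circ$ each have weight at most $4w$. By Lemma 4, the sampled entries of $\Pi H$ in them have total square $\lesssim pw\delta^2$. Hence (R1) gives

$$\langle\Psi,\Pi H\rangle=p^{-1}\|\mathcal P_{\Gamma'}\Pi H\|_F^2\ge\tfrac12\|\Pi H\|_F^2-O(w\delta^2).$$

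On the other hand, by (9) and Lemma 5,

$$
\begin{aligned}
\langle\Psi,\Pi H\rangle&=\langle\Psi,H\rangle-\langle\Psi,\widetilde\Pi^\perp H\rangle+\langle(\Pi-\widetilde\Pi)\Psi,H\rangle\\
&\le\|\Psi\|_\flat\|\mathcal P_\Gamma H\|_\sharp+\|\Psi\|\,\|\widetilde\Pi^\perp H\|_*+\|(\Pi-\widetilde\Pi)\Psi\|_F\|H\|_F\\
&\lesssim\sqrt w\,\delta^2 .
\end{aligned}
$$

So $\|\Pi H\|_F^2\lesssim\sqrt w\,\delta^2$. Together with (9), this proves the theorem. ∎

## C Proof of Lemma 2

Put $x_j=1$ for $j\in T$, and $x_j=\|E_{\cdot j}\|^2/(\beta\Delta)^2$ otherwise. Then $x\in[0,1]^n$ and $\sum_jx_j\le t$. For every $j$ we have $\alpha\|E_{\cdot j}\|\le\kappa\sqrt{x_j}$.

For the current set $W$, define the *load* of row $i$ to be $\sum_{j\in J_i}x_j$. Call row $i$ *intact* if

$$\sum_{j\in\Omega_i^\circ}x_j\le s\qquad\text{and}\qquad|\Omega_i^\circ\setminus W|\le s.$$

Put $a_i^*=\widetilde U(\widetilde U^\top\widetilde U)^{-1}u_i$, so that $\widetilde U^\top a_i^*=u_i$ and $\|a_i^*\|\le2\alpha$. Put $z=\Sigma(\widetilde U^\top a_i-u_i)$. Since $B\subseteq T$, every $j\in\Omega_i\setminus T$ satisfies

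$$Y_{ij}-a_i^{*\top}X_{\cdot j}=-a_i^{*\top}E_{\cdot j},\qquad Y_{ij}-a_i^\top X_{\cdot j}=-\langle z,v_j\rangle-a_i^\top E_{\cdot j}. \tag{10}$$

Since $3s\beta^2=180wp\le p/4$, inequality (6) gives

$$\sum_{j\in J'}\langle z,v_j\rangle^2\ge\tfrac p4\|z\|^2\qquad\text{if }J'\subseteq\Omega_i^\circ\text{ and }|\Omega_i^\circ\setminus J'|\le3s. \tag{11}$$

**An intact row that is accepted satisfies (4).** Let $J'$ be $(\Omega_i^\circ\cap W)\setminus T$ with the entries deleted in the acceptance test removed. It is a subset of $J_i$, and it misses at most $3s$ elements of $\Omega_i^\circ$. By (10) and (11),

$$\tfrac12\sqrt p\,\|z\|\le40\kappa\sqrt s+2\kappa\sqrt s.$$

Hence $\|z\|\le84\sqrt{60w}\,\alpha\Delta\le\alpha\delta$.

**An intact row of load at most $s$ is accepted.** Put $O=J_i\cap T$, so that $|O|\le s$. Let $\xi^*$ equal the residual of $a_i^*$ on $O$ and vanish elsewhere. By (10), the pair $(a_i^*,\xi^*)$ is feasible. Hence $\|\xi_i\|_1\le\|\xi^*\|_1$, and the difference $\varphi=\xi_i-\xi^*$ satisfies $\|\varphi\|_1\le2\|\varphi_O\|_1$.

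Let $y=(\langle z,\tilde v_j\rangle)_{j\in J_i}$ and $\omega=y+\varphi$. The load bound gives $\|((a_i-a_i^*)^\top E)_{J_i}\|\le4\kappa\sqrt s$. Subtracting the two feasible residuals therefore gives $\|\omega\|\le8\kappa\sqrt s$.

By (11), $\|y\|\ge\frac12\sqrt p\,\|z\|$. Since $\|y\|_\infty\le3\beta\|z\|$, it follows that

$$\sqrt s\,\|y\|_\infty\le6\sqrt{60w}\,\|y\|\le\|y\|/2.$$

Consequently,

$$
\begin{aligned}
\|y\|^2=\langle y,\omega\rangle-\langle y,\varphi\rangle
&\le\|y\|\|\omega\|+2\|y\|_\infty\big(s\|y\|_\infty+\sqrt s\,\|\omega\|\big)\\
&\le2\|y\|\|\omega\|+\tfrac12\|y\|^2 .
\end{aligned}
$$

So $\|y\|\le32\kappa\sqrt s$. By (10), the residual of $a_i$ on $J_i\setminus O$ has norm at most $34\kappa\sqrt s$, and the row is accepted.

**The filter.** If $t\le s$, then with $W=[n]$ every row is intact and has load at most $s$. The algorithm stops at once, and (4) holds for all rows.

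Now suppose that $t>s$. Apply (R2) with $e^\lambda=3ew/(\beta^2t)$. For $|I|\le3L$ and $|J|\le t$ it gives

$$\#(I,J)\le9e\,wd_1L+16\ell L+t\tau(t)\le27wd_1L\le sL/2. \tag{12}$$

Suppose that at most $t$ columns have been removed from $W$. By (7) and (12), each of the two conditions for being intact then fails for fewer than $L$ rows. So fewer than $2L$ rows are not intact.

We show by induction that at least half of the total charge lies on $B$. Charges never exceed $1$, so this property bounds the total charge by $2b$. It therefore also bounds the number of removed columns by $2b\le t$.

Consider an execution of step 3. More than $L$ of the $3L$ rows in $I$ are intact. These rows were rejected, so each has load greater than $s$. By the choice of $J$,

$$\sum_{j\in J}\deg(j)\ \ge\ \sum_{j\in W}x_j\deg(j)\ >\ sL .$$

The columns of $J\setminus B$ contribute $\#(I,J\setminus B)\le sL/2$ to the left side. So at least half of the new charge falls on $B$, which completes the induction.

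Each execution of step 3 removes a column, so there are at most $2b$ executions. At termination, fewer than $3L$ rows are rejected and fewer than $2L$ are not intact. All other rows satisfy (4). Since $t>s$, we have $5L\le6t\tau(t)/(wd_1)$. This proves (a).

**Columns.** Transpose the two arguments for a single row, with $W=[m]$ and $s=60wd_2$. A column outside $B$ is observed exactly on its clean positions and has the true values there. It therefore satisfies the required bound whenever its load is at most $s$.

If $t'\le s$, this covers all columns outside $B$. Otherwise, the transposed form of (12) shows that at most $12\ell t'/(wd_2)$ of them have larger load. This proves (b). ∎

## D Proof of Theorem 2

Let the $(S,T)$-surrogate $\widetilde M$ witness that $X$ is $\Delta$-accurate, and put $E=X-\widetilde M$. Then $\|E\|_F\le\sqrt w\,\Delta\le\delta$.

Lemma 2 applies with $t=\lfloor3w/\beta^2\rfloor$ and $t'=\lfloor3w/\alpha^2\rfloor$. Let $\widehat S$ be the set of exceptional rows. Let $\widehat T$ be the union of $B$ and the exceptional columns. Both sets have weight at most $w$.

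**Smoothing is feasible.** Let $P^*$ have rows $a_i^{*\top}$ for $i\notin\widehat S$, with $a_i^*$ as in Appendix C, and rows $a_i^\top$ for $i\in\widehat S$. Its rows have norm at most $2\alpha$, and $\|P^*\|\le2+2\sqrt w\le3$. By (4),

$$\|P^*_{i\cdot}X-a_i^\top X\|\le\tfrac32\alpha\delta+4\alpha\delta\le6\alpha\delta.$$

So $P^*_{i\cdot}X$ lies in the ball that defines $\bar X_{i\cdot}$, and the two vectors are within $12\alpha\delta$ of each other.

For $i\notin S\cup\widehat S$ we have $P^*_{i\cdot}\widetilde M=\widetilde M_{i\cdot}$. Since projection onto a ball is nonexpansive, such rows satisfy

$$\|P^*_{i\cdot}X-\bar X_{i\cdot}\|\le\|P^*_{i\cdot}X-X_{i\cdot}\|=\|(P^*E-E)_{i\cdot}\|.$$

Thus $\|P^*X-\bar X\|_F\le4\delta+12\sqrt{2w}\,\delta\le5\delta$, and $P^*$ is feasible. The same argument applies to $Q$.

**The new surrogate.** Let $\widehat U$ agree with $U$ outside $\widehat S$ and with $P\widetilde U$ on $\widehat S$. Define $\widehat V$ from $V$ and $Q\widetilde V$ in the same way. Then $\widehat M=\widehat U\Sigma\widehat V^\top$ is an $(\widehat S,\widehat T)$-surrogate. Put

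$$F=(P\widetilde U-\widehat U)\Sigma,\qquad G=(Q\widetilde V-\widehat V)\Sigma .$$

The matrix $F$ vanishes on the rows $\widehat S$, and it equals $(P-P^*)\widetilde U\Sigma$ on the other rows. We have

$$(P-P^*)\widetilde U\Sigma\widetilde V^\top=(P-P^*)X-(P-P^*)E.$$

Both $P$ and $P^*$ are feasible, and the singular values of $\widetilde V$ are at least $1/2$. It follows that $\|F\|_F\le32\delta$ and $\|F_{i\cdot}\|\le32\alpha\delta$. Likewise, $G$ vanishes on $\widehat T$, with $\|G\|_F\le32\delta$ and $\|G_{j\cdot}\|\le32\beta\delta$.

Put $K=PE+F\widetilde V^\top$ and $K'=QE^\top+G\widetilde U^\top$. Both have Frobenius norm at most $51\delta$. Their rows have norm at most $50\alpha\delta$ and $50\beta\delta$ respectively. Expanding $Z=P(\widetilde M+E)Q^\top$ gives

$$D:=Z-\widehat M=KQ^\top+\widehat UG^\top=PK'^\top+F\widehat V^\top. \tag{13}$$

With $C_1=210$, it follows that

$$\max\{\|D\|_F,\|D\|_\flat\}\le C_1\delta,\qquad|D_{ij}|\le C_1\alpha\beta\delta.$$

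Split $D=D_{\rm in}+D_{\rm out}$, where $D_{\rm in}$ is the restriction of $D$ to $\widehat S^c\times\widehat T^c$. By (13), the rows $\widehat S$ of $D$ are those of $PK'^\top$, and the columns $\widehat T$ of $D$ are those of $KQ^\top$. The corresponding rows of $P$ and of $Q$ form matrices of Frobenius norm at most $2\sqrt w$. The inequality $\|Z_1Z_2\|_*\le\|Z_1\|_F\|Z_2\|_F$ therefore gives

$$\|D_{\rm out}\|_*\lesssim\sqrt w\,\delta. \tag{14}$$

**Few rows and columns are dropped.** On the observed positions of $\widehat S^c\times\widehat T^c$ we have $Y=M=\widehat M$. Clipping is inactive there, so $R=-D$ on those positions. For $(i,j)\in\Omega^\circ$ with $j\notin\widehat T$, identity (13) and the clipping give

$$R_{ij}^2\le2\langle u_i,G_{j\cdot}\rangle^2+8\beta^2\|K_{i\cdot}\|^2\quad(i\notin\widehat S),\qquad R_{ij}^2\le(C_1\alpha\beta\delta)^2\quad(i\in\widehat S).$$

Apply the transposed form of Lemma 4 to $R/(C_1\delta)$, with the columns $\widehat T$ set to zero. Use the numbers $x_i=1$ on $\widehat S$ and $x_i=\|K_{i\cdot}\|^2/(51\alpha\delta)^2$ elsewhere. With $C_2=4C_1$, the dropped columns outside $\widehat T$ have weight less than $w$.

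In the same way, consider the rows outside $\widehat S$ in which $R$ has norm above $C_2\sqrt p\,\alpha\delta$ on $\widehat T^c$. These rows have weight less than $w$.

Every other dropped row outside $\widehat S$ has squared norm above $C_2^2p\alpha^2\delta^2$ on the retained columns of $\widehat T$. Those columns have total squared norm at most $C_2^2pw\delta^2$, so such rows have weight at most $w$.

Let $\Gamma=\Omega'\cap(\widehat S^c\times\widehat T^c)$. We have shown that $\Gamma$ is obtained from $\Omega^\circ$ by deleting a set of rows and a set of columns, each of weight at most $3w$.

**Contraction.** Consider $X^\circ=Z-D_{\rm in}=\widehat M+D_{\rm out}$. It satisfies the first constraint in step 5 of Algorithm 3. The matrix $\mathcal P_{\Omega'}(X^\circ-Z-R)$ vanishes on $\Gamma$ and equals $-R$ on $\Omega'\setminus\Gamma$. By the trimming rule, its $\sharp$-norm is at most

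$$\alpha|\widehat S|\cdot2C_2\sqrt p\,\alpha\delta+\beta|\widehat T|\cdot C_2\sqrt p\,\beta\delta\le3C_2w\sqrt p\,\delta.$$

So $X^\circ$ is feasible.

Let $X'$ be the output, and put $H=X'-\widehat M$. We have three bounds:

- $\max\{\|H\|_F,\|H\|_\flat\}\le2C_1\delta$, by the first constraint and the bounds on $D$;
- $\|\widehat M+H\|_*\le\|X^\circ\|_*\le\|\widehat M\|_*+O(\sqrt w\,\delta)$, by optimality and (14);
- $\|\mathcal P_\Gamma H\|_\sharp\le3C_2w\sqrt p\,\delta$, because $Z+R=\widehat M$ on $\Gamma$.

Theorem 1 therefore applies with an absolute multiple of $\delta$. Since $\delta=700\sqrt w\,\Delta$, we obtain

$$\|H\|_\flat\lesssim\sqrt w\,\Delta,\qquad\|H\|_F^2\lesssim w^{3/2}\Delta^2 .$$

The hidden constants do not depend on $w$. For small enough $w$, we get $\|H\|_\flat\le\Delta/2$ and $\|H\|_F\le\sqrt w\,\Delta/2$. ∎

## E Proof of Theorem 3

By Lemma 1, we may assume that $\Omega^\circ$ is regular.

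**Initialization and convergence.** By the column form of (6), $\|M_{\cdot j}\|^2\le2\|Y_{\cdot j}\|^2/p$ for $j\notin B$. The columns in $B$ have total squared norm at most $b\beta^2\|M\|^2\le\|M\|_F^2/2$. Hence $\|M\|_F\le2\|Y\|_F/\sqrt p$.

The matrix $M$ is an $(\emptyset,B)$-surrogate, and $\|M\|_\flat\le\|M\|$. So $X=0$ is $\Delta$-accurate for the initial value of $\Delta$. By Theorem 2, step 2 of Algorithm 4 ends with $X$ within Frobenius distance $\rho$ of a surrogate. It takes $O(\ell^2+\log(2+\|Y\|_F/\zeta))$ iterations.

**Clean-up.** We claim that, at the start of every cycle of step 3, there is an $(S,T)$-surrogate $\widetilde M$ with

$$\|X-\widetilde M\|_F\le\rho,\qquad|T\setminus B|\le g,\qquad b\le g\le w/\beta^2.$$

This holds before the first cycle. Suppose that it holds at the start of some cycle, and put $\Delta=\rho/\min(\alpha,\beta)$. Then $E=X-\widetilde M$ satisfies $\|E\|_\flat\le\Delta$ and $\|E\|_F^2/(\beta\Delta)^2\le1$. So Lemma 2(a) applies with $t=2b+2g$.

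Define a new surrogate by replacing $\tilde u_i$ with $u_i$ when (4) holds, and with $\widetilde U^\top a_i$ otherwise. Its row set has at most $f(t)$ elements, and $T$ is unchanged. Each row of $AX$ is within $2\alpha\rho+\frac32\alpha\delta\le3\alpha\Delta$ of the corresponding row of the new surrogate. The Frobenius distance is therefore at most

$$3\sqrt h\,\Delta=3\sqrt{\max(m,n)}\,\rho\le N\rho.$$

The column pass is analyzed in the same way, using Lemma 2(b) with $t'=f(t)+1$. It leaves the row set unchanged and multiplies the distance bound by $N$. The new column set satisfies

$$|T\setminus B|\le\frac{12\ell\,(f(t)+1)}{wd_2}\le\frac{t/10+1}{10}\le\frac g2, \tag{15}$$

where we used $t\le4g$ and $g\ge1$. This proves the claim. After $\nu$ cycles the distance is at most $\zeta$.

**Counting.** In the last cycle $g=b$, so $t=4b$. Since $bh/n\le w^2$,

$$\frac{3ew}{4b\beta^2}\ge\sqrt{\frac n{bh}},\qquad\text{and therefore}\qquad\tau(4b)\le2\tau_*.$$

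It follows that

$$|S|\le f(4b)\le\frac{48}{w}\,\tau_*\frac{bh}{pn}.$$

We take $C'=48/w$. By (15), $|T\setminus B|\le b$. If $f(4b)\ge1$, then (15) also gives

$$|T\setminus B|\le\frac{24\,\ell f(4b)}{wd_2}\le C'\,\frac{h\log N}{pm}\,k.$$

If $f(4b)=0$, then $S=\emptyset$, and (15) gives $|T\setminus B|\le1/10$, so $T=B$. This case occurs whenever $b\le cpn/h$, because then $4b\le60wd_1$.

The bound on the number of programs follows from the iteration count above and Lemma 2(a). ∎

## F Proof of Theorem 4

**Two matrices.** Let $M^+$ consist of $r$ all-ones blocks of size $(m/h)\times(n/h)$, placed on disjoint rows and disjoint columns, with zeros elsewhere. Let $J_1$ be the columns of the first block.

Since $k_0\le1/(8p)\le m/h$, we can fix a set $I_0$ of $k_0$ rows of the first block. Let $M^-$ be $M^+$ with the rows $I_0$ negated. Both matrices have rank $r$ and satisfy (1).

Call an observed column of $J_1$ *neutral* if it reveals no entry in $I_0$. Otherwise call it *positive* or *negative*, according to the sign it shows there. An honest column is non-neutral with probability $\pi\le pk_0$. Conditionally on being neutral, it has the same law under $M^+$ and $M^-$.

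**The adversary.** Suppose that the truth is $M^+$. The adversary takes $B$ to be a uniformly random $b$-subset of $J_1$. The number of positive honest columns is then $K^+\sim\mathrm{Bin}(n/h-b,\pi)$.

The adversary draws an independent variable $K^-$ with the same law. If $K^-\le b$, it submits $K^-$ negative columns and $b-K^-$ neutral columns in random order. Each is drawn independently from the law of an honest column of $M^-$, conditioned on its type. If $K^->b$, it reveals nothing. Under $M^-$ the roles of the signs are exchanged. This adversary does not look at $\Omega^\circ$.

**Indistinguishability.** The pair $(K^+,K^-)$ has the same law under both matrices. Condition on a value of this pair with $\max(K^+,K^-)\le b$. Under either matrix, $J_1$ then contains $K^+$ positive and $K^-$ negative columns, and the rest are neutral. Their arrangement is uniform, and given their types the columns are independent with the same laws. The columns outside $J_1$ have the same law in both cases.

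By Markov's inequality, the total variation distance between the two distributions of the observations is therefore at most

$$\Pr[\max(K^+,K^-)>b]\le\frac{2(n/h)\,pk_0}{b}\le\frac14 .$$

**Conclusion.** Say that an output *succeeds* for a matrix if all of its errors on some $S^c\times T^c$ are less than $1$, where $|S|<k_0/2$ and $|T|<n/(2h)$.

No output succeeds for both $M^+$ and $M^-$. Indeed, some position of $I_0\times J_1$ avoids both pairs of exceptional sets, and the two matrices differ by $2$ there. The two success probabilities thus sum to at most $5/4$. For one of the two matrices, the estimator fails with probability at least $3/8$. ∎
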